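# A Tight Conditional Bound on the Parallel Time of Edge-Preserving Image Restoration with General System Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the number of sequential steps needed to minimize a least-squares data term plus a Huber roughness penalty, when the system matrix is known explicitly and may be preprocessed without limit. For condition number $\kappa$, the accelerated gradient iteration takes about $\sqrt\kappa$ steps. We prove that every Boolean circuit of depth $D$ and size $S$ can be simulated by one such restoration problem, of quasi-polynomial size and condition number $D^2(\log S)^{O(1)}$. Consequently, for algorithms with quasi-polynomial work, and up to factors polylogarithmic in the problem size, the optimal exponent of $\kappa$ in the parallel time is either $1/2$ or $0$. It is $1/2$ unless every polynomial-time language has quasi-polynomial-size circuits of depth $O(n^\epsilon)$ for every $\epsilon>0$. This conditional lower bound covers randomized algorithms, exact weighted least-squares solves, grouped coordinate descent, and unrolled networks. It also holds for total-variation penalties and for nonnegative least squares. The hard system matrices are general matrices, not local blurs.

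**Keywords:** Image restoration, Huber function, parallel algorithms, reweighted least squares, lower bounds.

## I. INTRODUCTION

Consider estimating a square image $x\in\mathbb R^p$ from measurements $y=\boldsymbol Ax+\text{noise}$, where the system matrix $\boldsymbol A$ is known. A standard edge-preserving estimate $\hat x(y)$ is the minimizer of

$$\Phi(x)=\frac12\|\boldsymbol Ax-y\|^2+\sum_i\psi([\boldsymbol Cx]_i). \tag{1}$$

Here $\boldsymbol C$ takes the differences of horizontally and vertically adjacent pixels, and $\psi$ is the Huber function [2]:

$$\psi(t)=\begin{cases}t^2/2,&|t|\le1\\ |t|-1/2,&|t|>1.\end{cases}$$

The threshold and the regularization parameter have been set to one by rescaling. Since $\|\boldsymbol C\|^2\le8$, the condition number of $\Phi$ is bounded by

$$\kappa(\boldsymbol A)=\frac{\lambda_{\max}(\boldsymbol A'\boldsymbol A)+8}{\lambda_{\min}(\boldsymbol A'\boldsymbol A)}, \tag{2}$$

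where "$'$" denotes transpose.

Nesterov's iteration [4] minimizes (1) in about $\sqrt\kappa$ parallel steps, using only gradients. Fessler [1] suggested that algorithms tailored to such objectives could outperform generic ones. He combined Huber's reweighting with De Pierro's separable surrogates [3] to obtain a parallel grouped coordinate descent algorithm. How much can the explicit structure of (1) save? If $\psi$ were quadratic, it would save almost everything: $\hat x(y)$ would be a fixed linear function of $y$, computable in one parallel step for any $\kappa$.

The classical lower bounds do not answer this question. The $\sqrt\kappa$ bound for gradient methods [4, 5] and its recent randomized versions [6, 7] use quadratic objectives, which one linear solve minimizes. The lower bounds for parallel convex optimization [8, 9] hide the objective behind a local oracle. Algorithms that solve weighted least-squares problems fall outside both models. They are very effective for related regression problems, with iteration counts such as the cube root of the number of measurements [10–12].

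For explicit inputs, linear programming is P-complete [13]. The closest earlier result that we know is due to Kalai, Raz and Regev [14]. They showed, using quasi-polynomial reductions, that this hardness persists for approximate solutions over a fixed, preprocessed polyhedron. These results do not give a sharp relation between conditioning and parallel time.

In this paper we establish such a relation. Up to polylogarithmic factors in time and a quasi-polynomial increase in size, *restoration with condition number $\kappa$ is equivalent to arbitrary computation of depth $\sqrt\kappa$.* Any improvement in the exponent of $\kappa$, by whatever means, would therefore speed up every sequential computation. This type of conclusion follows Condon's notion of strict P-completeness [15].

The proof borrows from interactive proofs and refereed games [16–18] the idea of passing a claim about a random linear summary from one circuit layer to the previous one. To obtain the sharp exponent, every step of this passage must be enforced by a least-squares term of bounded norm. We achieve this with summaries of small tensor-train rank, which are compressed by one unit of rank at a time.

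Section II defines the model, and Section III states the results. Section IV represents a circuit by a chain of summaries. Section V converts the chain into a nonnegative least-squares problem, and Section VI converts that problem into the form (1).

## II. ASSUMPTIONS

We write $\operatorname{pl}(N)$ for a quantity bounded by $(\log_2N)^c$, and $\operatorname{qp}(N)$ for one bounded by $2^{(\log_2N)^c}$. Here $N\ge4$, and $c$ is a constant independent of the instance. Note that $\operatorname{pl}(\operatorname{qp}(N))=\operatorname{pl}(N)$ and $\operatorname{qp}(\operatorname{qp}(N))=\operatorname{qp}(N)$.

### *A. The Restoration Problem*

Let $N\ge4$ be a power of two. A number is *admissible* if it is an integer multiple of $1/N$ in $[-N,N]$. We call $\boldsymbol A$ an *$(N,\kappa)$-system* if it satisfies the following conditions.

A1. $\boldsymbol A$ has at most $N$ rows and at most $N$ columns, and its entries are admissible.

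A2. $\boldsymbol A$ has full column rank, and $\kappa(\boldsymbol A)\le\kappa\le N$.

We do not assume that $\boldsymbol A$ is sparse, local, or nonnegative.

### *B. Algorithms*

We model parallel algorithms by Boolean circuits whose gates have at most two inputs. The depth measures parallel time. The size, which counts gates and inputs, measures work.

A *restorer* for $\boldsymbol A$ is a circuit that receives any admissible $y$ and returns a fixed-point binary vector $x$ satisfying

$$\|x-\hat x(y)\|_\infty\le1/8. \tag{3}$$

It may use random bits, in which case (3) must hold with probability at least $2/3$ for each $y$. The circuit may depend arbitrarily on $\boldsymbol A$. Thus factorizations, preconditioners, pixel groupings, and trained weights are all free.

The tolerance in (3) is mild for a linearly convergent method. Starting from $x=0$, it suffices to halve $\Phi(x)-\Phi(\hat x)$ a total of $O(\log N)$ times.

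A *round* is any computation of depth $\operatorname{pl}(N)$ and size $\operatorname{qp}(N)$. On numbers having $\operatorname{qp}(N)$ bits, each of the following is one round:

- a matrix product, a gradient evaluation, or one layer of a ReLU network of size $\operatorname{qp}(N)$;
- a simultaneous update of one group of pixels as in [1], with a fixed number of subiterations;
- the exact solution of a rational linear system [21, 22], and hence one iteration of Huber's algorithm.

Performing $\operatorname{qp}(N)$ such operations side by side is still one round.

### *C. The Complexity Hypothesis*

The two theorems below are unconditional. Their corollaries use the following quantitative, nonuniform version of the conjecture $\mathrm P\ne\mathrm{NC}$.

**H.** For some $\epsilon>0$, there is a polynomial-time language that has no circuits of size $\operatorname{qp}(n)$ and depth $O(n^\epsilon)$ on inputs of length $n$.

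Hypotheses of a similar kind underlie time-lock puzzles [23]. Theorem 2 shows that some circuit lower bound is necessary for our conclusion.

## III. THE PARALLEL TIME OF RESTORATION

### *A. The Accelerated Gradient Iteration*

We first record the known upper bound in this model.

*Proposition 1:* Every $(N,\kappa)$-system has a deterministic restorer of depth $O(\sqrt\kappa\log^2N)$ and size $N^{O(1)}$.

*Proof:* Let $L$ and $\lambda$ be the numerator and denominator of (2), and let $q=\sqrt{\lambda/L}$. Nesterov's iteration [4] is

$$w=\frac{x+qv}{1+q},\qquad x^+=w-\frac1L\nabla\Phi(w),\qquad v^+=(1-q)v+qw-\frac q\lambda\nabla\Phi(w).$$

Define $V(x,v)=\Phi(x)-\Phi(\hat x)+\frac\lambda2\|v-\hat x\|^2$. The standard analysis gives $V(x^+,v^+)\le(1-q)V(x,v)$ for all $x$ and $v$.

Since $\|\nabla\Phi(x)\|^2\le2L(\Phi(x)-\Phi(\hat x))$, the function $\sqrt V$ is $O(\sqrt L)$-Lipschitz. Errors of norm $\varepsilon$ in each iteration therefore add a total of $O(\varepsilon\sqrt L/q)$ to $\sqrt V$. The quantities $L$, $1/\lambda$ and $V(0,0)$ are $N^{O(1)}$. Hence $O(\sqrt\kappa\log N)$ iterations with $O(\log N)$-bit numbers achieve (3). Each iteration consists of fixed linear maps and clipping, and has depth $O(\log N)$. □

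### *B. Simulation of Circuits*

The main result is a converse to Proposition 1.

**Theorem 1.** Let $\Gamma$ be a single-output circuit of size at most $S$ and depth at most $D$, where $S\ge4$ and $1\le D\le S$. There is an $(N,\kappa)$-system $\boldsymbol A$ with

$$N\le\operatorname{qp}(S),\qquad \kappa\le D^2\operatorname{pl}(S),$$

and there are two adjacent pixels $j,j'$, with the following property. A circuit of depth $\operatorname{pl}(S)$ and size $\operatorname{qp}(S)$ maps each input $\xi$ of $\Gamma$ to admissible data $y(\xi)$. The restored image $\hat x=\hat x(y(\xi))$ has all its values in $[0,8]$, and

$$\hat x_j-\hat x_{j'}\ge\tfrac{27}{16}\ \text{ if }\Gamma(\xi)=1,\qquad \hat x_j-\hat x_{j'}\le\tfrac{17}{16}\ \text{ if }\Gamma(\xi)=0. \tag{4}$$

The matrix $\boldsymbol A$ does not depend on $\xi$. The proof occupies Sections IV–VI.

### *C. The Optimal Exponent*

**Theorem 2.** For each $\gamma\in[0,1/2]$, the following statements are equivalent.

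(R$_\gamma$) Every $(N,\kappa)$-system has a restorer of depth $\kappa^\gamma\operatorname{pl}(N)$ and size $\operatorname{qp}(N)$.

(D$_\gamma$) Every circuit of size $S$ and depth $D$ is equivalent to one of depth $D^{2\gamma}\operatorname{pl}(S)$ and size $\operatorname{qp}(S)$.

Both hold for $\gamma=1/2$. If they hold for some $\gamma<1/2$, then they hold for every $\gamma>0$, and H is false.

*Proof:* Assume (R$_\gamma$), and treat each output of a given circuit separately. Compute the data $y(\xi)$ of Theorem 1, apply a restorer, and test whether $x_j-x_{j'}>11/8$. By (3) and (4), the test returns $\Gamma(\xi)$ with probability at least $2/3$.

The majority of $O(S)$ independent copies errs with probability less than $2^{-S}$. Some fixed choice of the random bits therefore works for all inputs [24]. The resulting circuit has depth $D^{2\gamma}\operatorname{pl}(S)$ and size $\operatorname{qp}(S)$, which proves (D$_\gamma$).

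Conversely, applying (D$_\gamma$) to the circuit of Proposition 1 gives (R$_\gamma$). The statement (D$_{1/2}$) is trivial.

Finally, suppose that (D$_\gamma$) holds with $2\gamma<1$. Applying it a fixed number $r$ of times gives depth $D^{(2\gamma)^r}\operatorname{pl}(S)$ and size $\operatorname{qp}(S)$. The exponent $(2\gamma)^r$ can be made arbitrarily small. Polynomial-time languages have polynomial-size circuits, so H fails. □

*Corollary 1:* Assume H, and let $\gamma<1/2$. No algorithm, deterministic or randomized, achieves (3) for all $(N,\kappa)$-systems in $\kappa^\gamma\operatorname{pl}(N)$ rounds. This holds even with unlimited preprocessing of $\boldsymbol A$ and with $\operatorname{qp}(N)$ exact weighted least-squares solves per round.

*Proof:* Composing the rounds would give the restorers required by (R$_\gamma$). □

## IV. REPRESENTING A CIRCUIT BY A CHAIN

All vector spaces in this section are over the two-element field $\mathbb F_2$. We write $U^*$ for the dual of $U$. A hyperplane is a linear subspace of codimension one.

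### *A. Chains*

A *chain* of length $T$ for $\Gamma$ is a finite directed graph whose nodes lie on levels $0,\ldots,T$. Level $T$ consists of a single root, from which every node is reachable. Each edge leads from a node to a child one level lower.

Each node $\nu$ has a finite *answer set* $\Sigma_\nu$ and, for each input $\xi$, a *true answer* $\sigma_\nu\in\Sigma_\nu$. Only the true answers depend on $\xi$. For an integer parameter $k\ge2$, we require the following conditions.

C1. The root has answer set $\{0,1\}$ and true answer $\Gamma(\xi)$.

C2. The true answer at a node on level $0$ is a list of at most $k$ affine functions of $\xi$ over $\mathbb F_2$.

C3. Every node $\nu$ above level $0$ is of one of two types.

- A *deterministic* node has one child $\nu'$. A fixed map $f:\Sigma_{\nu'}\to\Sigma_\nu$, which is at most two-to-one, satisfies $f(\sigma_{\nu'})=\sigma_\nu$ for all inputs.
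- A *branching* node has $\Sigma_\nu=(\mathcal L\otimes\mathcal R)^*$ for spaces satisfying $\dim\mathcal L\ge\max\{k,\dim\mathcal R\}$. It has one child for each hyperplane $\mathcal H\subset\mathcal L$. That child has answer set $(\mathcal H\otimes\mathcal R)^*$, and its true answer is the restriction of $\sigma_\nu$.

*Lemma 1:* The circuit $\Gamma$ has a chain with

$$k=O(\log S),\qquad T\le D\operatorname{pl}(S),\qquad 2^{k/2}\ge20T,\qquad \sum_\nu|\Sigma_\nu|\le\operatorname{qp}(S).$$

The rest of this section proves the lemma. We build the chain downward from the root, so a "move" creates a child. The two-to-one requirement is postponed until Section IV-E.

### *B. Sketches and Their Width*

Let $\mathcal F_n$ be the space of functions $\{0,1\}^n\to\mathbb F_2$, with pairing $\langle u,w\rangle=\sum_iu(i)w(i)$. We identify $\mathcal F_{n+n'}$ with $\mathcal F_n\otimes\mathcal F_{n'}$.

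A *sketch* of an input-dependent vector $w\in\mathcal F_n$ is a node specified by a subspace $U\subset\mathcal F_n$. Its answer set is $U^*$, and its true answer is $u\mapsto\langle u,w\rangle$. Whenever $U\subset U'$, we can move deterministically from $U$ to $U'$, with restriction as the map $f$.

For $0\le j\le n$, define

$$\mathcal R_j(U)=\operatorname{span}\{u(\alpha,\cdot):u\in U,\ \alpha\in\{0,1\}^j\}\subset\mathcal F_{n-j}.$$

The *width* of $U$ is $\max_j\dim\mathcal R_j(U)$. This is the familiar notion of branching-program width or tensor-train rank [19, 20], and it depends on the order of the $n$ variables. It has the following properties.

P1. $\mathcal R_0(U)=U$, $\mathcal R_n(U)\subset\mathbb F_2$, and $\mathcal R_{j-1}(U)\subset\mathcal F_1\otimes\mathcal R_j(U)$.

P2. The width of a sum of subspaces is at most the sum of their widths.

P3. Exchanging variables $j$ and $j+1$ at most doubles the width. Indeed, only $\dim\mathcal R_j$ can change, and it is always at most $2\dim\mathcal R_{j-1}$.

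P4. At most $2^{2k^2n+k}$ subspaces have width at most $k$. Indeed, by P1 a spanning list of $k$ vectors for $\mathcal R_{j-1}$ is specified by $2k^2$ bits, given such a list for $\mathcal R_j$.

### *C. Reducing the Width*

Suppose that $U$ has width at most $b$, where $b\ge k$. Table I describes a *sweep* starting from $U$.

> Initialize $\mathcal L:=\mathcal F_0$. The current sketch is $\mathcal L\otimes\mathcal R_0(U)=U$.
>
> For $j=1,\ldots,n$:
>
> 1. Set $\mathcal L:=\mathcal L\otimes\mathcal F_1$, and move deterministically to $\mathcal L\otimes\mathcal R_j(U)$.
> 2. While $\dim\mathcal L\ge b$: branch over the hyperplanes $\mathcal H\subset\mathcal L$, move to $\mathcal H\otimes\mathcal R_j(U)$, and set $\mathcal L:=\mathcal H$.
> 3. Set $\mathcal L_j:=\mathcal L$.
>
> Move deterministically to $\mathcal L_n$.

TABLE I. ONE SWEEP WITH PARAMETER $b$.

The deterministic moves are valid by P1. The branching moves satisfy C3, because they occur only when

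$$\dim\mathcal L\ge b\ge\max\{k,\dim\mathcal R_j(U)\}.$$

Throughout the sweep $\dim\mathcal L<2b$. Thus every path has $O(nb)$ moves, every node has fewer than $2^{2b}$ children, and every sketch has dimension at most $2b^2$.

By construction $\mathcal L_n\subset\mathcal L_j\otimes\mathcal F_{n-j}$. Fixing the *last* $n-j$ variables of an element of $\mathcal L_n$ therefore gives an element of $\mathcal L_j$, and $\dim\mathcal L_j\le b-1$. So every path ends at a sketch whose width in the reversed variable order is at most $b-1$.

We now repeat the sweep in alternating directions, with parameters $b,b-1,\ldots$. We use $b-k$ or $b-k+1$ sweeps, whichever number is even. All parameters used are at least $k$, and every path ends at a sketch of width at most $k$ in the original order. We call this procedure *compression*.

### *D. Passing Through One Layer*

Let $d=\lceil\log_2(S+1)\rceil$. For $0\le\ell\le D$, let $w^\ell\in\mathcal F_d$ list a constant $1$, the inputs, and the values of all gates of depth at most $\ell$. Its other entries are zero. Every gate is a polynomial of degree at most two over $\mathbb F_2$. Using the constant entry, we can therefore write

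$$w^\ell(i)=\sum_{j,l}W(i,j,l)\,w^{\ell-1}(j)\,w^{\ell-1}(l),$$

where $W\in\mathcal F_{3d}$ depends only on $\Gamma$ and $\ell$.

Given a sketch $U$ of $w^\ell$ of width at most $k$, we reach sketches of $w^{\ell-1}$ of width at most $k$ in three steps.

*Step 1.* Define elements of $\mathcal F_{5d}$ by

$$Z(i,j,l,j',l')=W(i,j,l)\,w^{\ell-1}(j')\,w^{\ell-1}(l'),$$
$$\tilde u(i,j,l,j',l')=u(i)\,1_{\{j=j'\}}\,1_{\{l=l'\}}.$$

Then $\langle\tilde u,Z\rangle=\langle u,w^\ell\rangle$. So we can move deterministically to the sketch $\{\tilde u:u\in U\}$ of $Z$. Order its variables as

$$i_1,\ldots,i_d,\ j_1,j_1',\ldots,j_d,j_d',\ l_1,l_1',\ldots,l_d,l_d'.$$

While only bits of $i$ are fixed, the spaces $\mathcal R_s$ have the same dimensions as those of $U$. Afterward they have dimension at most two. The width is therefore at most $k$.

*Step 2.* Change the order to $(i,j,l,j',l')$ by at most $(5d)^2$ exchanges of adjacent variables. After each exchange the width is at most $2k$ by P3, and we compress it back to $k$. Let $U'$ be a sketch reached at the end.

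*Step 3.* Let $V_0=\mathcal R_{4d}(U')\subset\mathcal F_d$, with basis $v_1,\ldots,v_r$, where $r\le k$. Since $\mathcal R_s(V_0)=\mathcal R_{4d+s}(U')$, the space $V_0$ has width at most $k$. Every $u\in U'$ has a unique expansion

$$u(i,j,l,j',l')=\sum_{h=1}^r u_h(i,j,l,j')\,v_h(l').$$

Let $V_h\subset\mathcal F_d$ be the span of all functions $u_h(i,j,l,\cdot)$. The space $\mathcal R_s(V_h)$ is the image of $\mathcal R_{3d+s}(U')$ under the linear map that extracts the coefficient of $v_h$. Hence $V_h$ also has width at most $k$.

By P2, the space $V=V_0+V_1+\cdots+V_r$ has width at most $k^2+k$. Moreover $U'\subset\mathcal F_{3d}\otimes V\otimes V$. We can therefore move deterministically to the sketch $V$ of $w^{\ell-1}$, using the map

$$f(\tau)=\bigl(\langle\cdot,W\rangle\otimes\tau\otimes\tau\bigr)\big|_{U'},\qquad\tau\in V^*.$$

This map preserves true answers because $Z=W\otimes w^{\ell-1}\otimes w^{\ell-1}$. Finally, we compress $V$ to width at most $k$.

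### *E. Assembling the Chain*

We now enforce the two-to-one requirement. Given a deterministic move with map $f$, number the child's answers by distinct integers $0\le n(\tau)<2^s$. Insert intermediate nodes whose answers are the pairs

$$\bigl(f(\tau),\lfloor n(\tau)/2^h\rfloor\bigr),\qquad h=1,\ldots,s.$$

Each pair is an at most two-to-one function of the preceding answer, and the last pair carries exactly the information in $f(\tau)$. All our sketches have dimension $O(k^4)$, so $s=O(k^4)$ suffices.

For an absolute constant $c$, the construction for one layer now produces a tree of height less than $(dk)^c$. Its answer sets have total cardinality at most $2^{(dk)^c}$. By appending identity moves, and enlarging $c$ if necessary, we make all paths end at the same depth with a deterministic move.

Start from the width-one sketch of $w^D$ that reads the output gate, and apply the construction for $\ell=D,\ldots,1$. After each layer, *identify all leaves that are the same sketch of $w^{\ell-1}$*. This is legitimate because they have the same answer set and the same true answer. By P4, at most $2^{2k^2d+k}$ distinct leaves remain, so the size does not compound from layer to layer.

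The resulting graph satisfies C1–C3, with

$$T\le D(dk)^c,\qquad \sum_\nu|\Sigma_\nu|\le D\,2^{2k^2d+k+(dk)^c}.$$

Since $D\le2^d$, taking $k$ to be a sufficiently large constant multiple of $d$ ensures $2^{k/2}\ge20T$. This proves Lemma 1. □

## V. THE NONNEGATIVE LEAST-SQUARES PROBLEM

We assign one real variable to every possible answer at every node. Let $\delta_\sigma$ denote the coordinate vector of the answer $\sigma$.

Consider the random walk that starts at the root and repeatedly moves to a uniformly chosen child. Let $\pi_\nu>0$ be the probability that it visits the node $\nu$, and $\pi_e$ the probability that it uses the edge $e$. Except on level $0$, the weights $\pi_e/\pi_\nu$ sum to one over the edges leaving $\nu$. Except at the root, they also sum to one over the edges entering $\nu$. We denote the corresponding averages by $\mathrm E_\nu^{\rm out}$ and $\mathrm E_\nu^{\rm in}$.

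### *A. Comparing Answers*

*Lemma 2:* Let $\eta=5\cdot2^{-k/2}$. For every edge $e=(\nu,\nu')$ there are real matrices $\boldsymbol P_e$ and $\boldsymbol Q_e$, independent of $\xi$, whose columns are unit vectors indexed by $\Sigma_\nu$ and $\Sigma_{\nu'}$ respectively. For every input they satisfy:

(a) $\boldsymbol P_e\delta_{\sigma_\nu}=\boldsymbol Q_e\delta_{\sigma_{\nu'}}$. We call this unit vector $h_e$.

(b) $\mathrm E_\nu^{\rm out}\,h_e'\boldsymbol P_e\delta_\sigma\le\eta$ for $\sigma\ne\sigma_\nu$, and $h_e'\boldsymbol Q_e\delta_\tau\ge-\eta$ for $\tau\ne\sigma_{\nu'}$.

(c) $\mathrm E_\nu^{\rm out}\|\boldsymbol P_ez\|^2\le8\|z\|^2$ for all $z$, and $\|\boldsymbol Q_e\|^2\le4$.

*Proof:*

Case I: $\nu$ is deterministic. Take $\boldsymbol P_e=\boldsymbol I$ and $\boldsymbol Q_e\delta_\tau=\delta_{f(\tau)}$. Then (a) holds, the first quantity in (b) is zero, and the second is nonnegative. Also $\|\boldsymbol Q_e\|^2\le2$, since $f$ is at most two-to-one.

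Case II: $\nu$ is branching. Write $a=\dim\mathcal L$, $b=\dim\mathcal R$, and $\rho=\min\{a-1,b\}$. By C3,

$$a\ge k\ge2,\qquad b-\rho\le1. \tag{5}$$

Let $e$ be the edge belonging to the hyperplane $\mathcal H$. Regard the elements of $\mathcal H\otimes\mathcal R$ as $(a-1)\times b$ binary matrices, and let $\mathcal G_e$ be the set of those having the maximal rank $\rho$. Its cardinality $n_0$ does not depend on $e$, and

$$n_0\ge2^{(a-1)b}\prod_{i\ge1}(1-2^{-i})\ge\tfrac14\,2^{(a-1)b}. \tag{6}$$

Index the rows of both matrices by $\chi\in\mathcal G_e$, and define

$$[\boldsymbol P_e]_{\chi\sigma}=n_0^{-1/2}(-1)^{\sigma(\chi)},\qquad[\boldsymbol Q_e]_{\chi\tau}=n_0^{-1/2}(-1)^{\tau(\chi)}.$$

The columns are unit vectors. Property (a) holds because $\sigma_{\nu'}$ is the restriction of $\sigma_\nu$.

For (b), define

$$\varphi(\tau)=\frac1{n_0}\sum_{\chi\in\mathcal G_e}(-1)^{\tau(\chi)},\qquad\tau\in(\mathcal H\otimes\mathcal R)^*.$$

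Parseval's identity and (6) give $\sum_\tau\varphi(\tau)^2\le4$. The invertible linear maps of $\mathcal H$ preserve $\mathcal G_e$, so $\varphi$ is constant on their orbits. If $\tau\ne0$, then $\tau(\cdot\otimes v)$ is a nonzero functional on $\mathcal H$ for some $v\in\mathcal R$. Invertible maps carry it to every other nonzero functional, so the orbit of $\tau$ has at least $2^{a-1}-1\ge2^{a-2}$ elements. Therefore

$$|\varphi(\tau)|\le4\cdot2^{-a/2}\qquad\text{for }\tau\ne0. \tag{7}$$

Since $h_e'\boldsymbol Q_e\delta_\tau=\varphi(\tau-\sigma_{\nu'})$, the second part of (b) follows.

Similarly, $h_e'\boldsymbol P_e\delta_\sigma$ is the value of $\varphi$ at the restriction of $\sigma-\sigma_\nu$ to $\mathcal H\otimes\mathcal R$. Two distinct hyperplanes span $\mathcal L$. So for $\sigma\ne\sigma_\nu$, this restriction vanishes for at most one of the $2^a-1$ children. By (7), the average over the children is at most $4\cdot2^{-a/2}+(2^a-1)^{-1}\le\eta$.

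For (c), Parseval's identity gives $\|\boldsymbol Q_e\|^2\le2^{(a-1)b}/n_0\le4$. An element of $\mathcal L\otimes\mathcal R$ of rank $\rho$ belongs to $\mathcal G_e$ exactly when $\mathcal H$ contains its column space. This happens for a fraction $(2^{a-\rho}-1)/(2^a-1)\le2^{-\rho}$ of the hyperplanes. Hence

$$\mathrm E_\nu^{\rm out}\|\boldsymbol P_ez\|^2\le\frac{2^{-\rho}}{n_0}\sum_{\chi\in\mathcal L\otimes\mathcal R}\Bigl(\sum_\sigma z(\sigma)(-1)^{\sigma(\chi)}\Bigr)^2=\frac{2^{ab-\rho}}{n_0}\|z\|^2.$$

By (5) and (6), the last coefficient is at most $4\cdot2^{b-\rho}\le8$. □

The final inequality explains the design of the sweep. Reducing the width by only one unit keeps $b-\rho\le1$, and thus keeps the norm bounded.

### *B. The Objective Function and Its Minimizer*

Let $\omega=1/(2T+1)$ and $\mu=2\cosh\omega-2$, so that $\omega^2\le\mu\le2\omega^2$. On level $0$, fix $z_\nu=\delta_{\sigma_\nu}$. On the other levels, let $z_\nu\in\mathbb R^{\Sigma_\nu}$ be unknown. Define

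$$F(z)=\frac12\sum_{e=(\nu,\nu')}\pi_e\|\boldsymbol P_ez_\nu-\boldsymbol Q_ez_{\nu'}\|^2+\frac\mu2\sum_{\nu\text{ above level }0}\pi_\nu\|z_\nu+\boldsymbol 1\|^2, \tag{8}$$

where $\boldsymbol 1$ is the vector of ones. The input $\xi$ enters (8) only through level $0$.

The next lemma shows that the nonnegative minimizer selects the true answer at every node.

*Lemma 3:* The unique minimizer of $F$ over $z\ge0$ is given by $\hat z_\nu=\alpha_t\delta_{\sigma_\nu}$ for $\nu$ on level $t$, where

$$\alpha_t=\frac{2\cosh((T+\frac12-t)\omega)}{\cosh(1/2)}-1\in[\tfrac34,1].$$

At this minimizer, $0\le\pi_\nu^{-1}\,\partial F/\partial z_\nu(\sigma)\le2$ for every variable.

*Proof:* The formula gives $\alpha_0=1$, $\alpha_{T+1}=\alpha_T$, and $2/\cosh(1/2)-1\le\alpha_t\le1$. The lower bound exceeds $3/4$. Put $\theta_t=\alpha_{t-1}-\alpha_t$. Then $\theta_{T+1}=0$, and the addition formula for $\cosh$ gives

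$$\theta_t-\theta_{t+1}=\mu(\alpha_t+1),\qquad1\le t\le T. \tag{9}$$

In particular, $0\le\theta_t\le2T\mu$.

By Lemma 2(a), the residual of $\hat z$ on an edge leaving level $t$ is $-\theta_th_e$. For a node $\nu$ on level $t$ we therefore have

$$\frac1{\pi_\nu}\frac{\partial F(\hat z)}{\partial z_\nu(\sigma)}=-\theta_t\,\mathrm E_\nu^{\rm out}\,h_e'\boldsymbol P_e\delta_\sigma+\theta_{t+1}\,\mathrm E_\nu^{\rm in}\,h_e'\boldsymbol Q_e\delta_\sigma+\mu(\hat z_\nu(\sigma)+1), \tag{10}$$

where the middle term is absent at the root.

If $\sigma=\sigma_\nu$, the averages equal one, and (10) vanishes by (9).

If $\sigma\ne\sigma_\nu$, then $\hat z_\nu(\sigma)=0$, and Lemma 2(b) shows that (10) is at least $\mu(1-4T\eta)$. This is nonnegative because $2^{k/2}\ge20T$. Since all columns are unit vectors, (10) is also at most $(4T+1)\mu\le2$.

Thus $\hat z$ satisfies the Karush–Kuhn–Tucker conditions. The function $F$ is strictly convex, so $\hat z$ is its unique nonnegative minimizer. □

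### *C. Conditioning*

Change variables to $\zeta_\nu=\sqrt{\pi_\nu}\,z_\nu$. The Hessian form of the first sum in (8) is obtained by setting the level-$0$ vectors to zero. By Lemma 2(c), it is at most

$$2\sum_e\pi_e\|\boldsymbol P_ez_\nu\|^2+2\sum_e\pi_e\|\boldsymbol Q_ez_{\nu'}\|^2\le24\|\zeta\|^2.$$

The second sum has Hessian $\mu\boldsymbol I$. We can therefore write

$$\frac F{50}=\frac12\zeta'\boldsymbol H\zeta-r'\zeta+\text{constant},\qquad\frac\mu{50}\boldsymbol I\preceq\boldsymbol H\preceq\frac12\boldsymbol I. \tag{11}$$

The matrix $\boldsymbol H$ does not depend on $\xi$. The vector $r$ is a fixed affine function of the level-$0$ indicator vectors, with coefficients of magnitude at most one.

Let $\hat\zeta$ be the nonnegative minimizer, and let $g=\boldsymbol H\hat\zeta-r$ be the gradient there. Lemma 3 gives

$$0\le\hat\zeta_i\le1,\qquad0\le g_i\le1,\qquad\hat\zeta_ig_i=0. \tag{12}$$

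Let $i_*$ be the index of the answer $1$ at the root. The root has $\pi_\nu=1$, so

$$\hat\zeta_{i_*}\ge\tfrac34\ \text{ if }\Gamma(\xi)=1,\qquad\hat\zeta_{i_*}=0\ \text{ if }\Gamma(\xi)=0. \tag{13}$$

## VI. THE RESTORATION PROBLEM

This section completes the proof of Theorem 1.

### *A. Removing the Constraint*

We use a change of variables related to the forward-backward envelope [25]. Define

$$\boldsymbol G=(\boldsymbol I-\boldsymbol H)^{-1}-\boldsymbol I,\qquad\tilde r=(\boldsymbol I-\boldsymbol H)^{-1}r,\qquad u=\hat\zeta-g.$$

By (11), the eigenvalues of $\boldsymbol G$ lie in $[\mu/50,1]$. Since $u=(\boldsymbol I-\boldsymbol H)\hat\zeta+r$,

$$\boldsymbol Gu-\tilde r=\hat\zeta-u=g. \tag{14}$$

By (12), $|u_i|\le1$ and $\min\{u_i,0\}=-g_i$. The derivative of the Huber function therefore satisfies

$$\dot\psi(1+u_i)=1-g_i. \tag{15}$$

### *B. The Image and the System Matrix*

Take the smallest square image of even side length having at least two pixels for each entry of $u$. Divide each row into consecutive pairs of pixels, and color the resulting array of pairs as a checkerboard. Define a background image $x^0$ whose black pairs have values $(1,2)$ and whose white pairs have values $(6,7)$.

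Orient horizontal differences as right minus left. The difference within each pair is then $1$, and every other entry of $\boldsymbol Cx^0$ has magnitude at least $4$. Let $s^0$ be the vector of signs of $\boldsymbol Cx^0$.

Assign a distinct pair to each entry of $u$, and let $\boldsymbol J$ consist of the corresponding rows of $\boldsymbol C$. The pairs are disjoint, so $\boldsymbol J\boldsymbol J'=2\boldsymbol I$. Define

$$\boldsymbol A=\bigl(\boldsymbol J'\boldsymbol G\boldsymbol J+\boldsymbol I-\tfrac12\boldsymbol J'\boldsymbol J\bigr)^{1/2},\qquad y=\boldsymbol Ax^0+\boldsymbol A^{-1}(\boldsymbol J'\tilde r+\boldsymbol C's^0). \tag{16}$$

On the range of $\boldsymbol J'$, the eigenvalues of $\boldsymbol A^2$ are twice those of $\boldsymbol G$. On the orthogonal complement they equal one. They therefore lie in $[\mu/25,2]$, and

$$\kappa(\boldsymbol A)\le250/\mu\le250(2T+1)^2\le D^2\operatorname{pl}(S). \tag{17}$$

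We claim that the minimizer of (1) is

$$\hat x=x^0+\tfrac12\boldsymbol J'u.$$

Each pixel differs from its background value by at most $1/2$. Hence $\dot\psi(\boldsymbol C\hat x)$ agrees with $s^0$ outside the rows of $\boldsymbol J$. On those rows $\boldsymbol J\hat x=\boldsymbol 1+u$, and (15) applies. Using $\boldsymbol A^2(\hat x-x^0)=\boldsymbol J'\boldsymbol Gu$ and (14), we obtain

$$\nabla\Phi(\hat x)=\boldsymbol A^2\hat x-\boldsymbol Ay+\boldsymbol C's^0-\boldsymbol J'g=\boldsymbol J'(\boldsymbol Gu-\tilde r-g)=0.$$

This proves the claim.

The values of $\hat x$ lie in $[\frac12,\frac{15}2]$. Let $j$ and $j'$ be the right and left pixels of the pair assigned to $i_*$. By (12) and (13), the difference $\hat x_j-\hat x_{j'}=1+u_{i_*}$ is at least $7/4$ if $\Gamma(\xi)=1$, and at most $1$ otherwise.

### *C. Finite Precision*

Let $M=\sum_\nu|\Sigma_\nu|\le\operatorname{qp}(S)$, and note that $T\le M$. The data in (16) are a fixed affine function of the level-$0$ indicator bits. The number of pixels, the norm $\|\boldsymbol A^{-1}\|$, and the coefficients of this function are all $M^{O(1)}$.

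Round these coefficients and the entries of $\boldsymbol A$ to multiples of $1/N$, obtaining $\tilde y$ and $\tilde{\boldsymbol A}$. By strong convexity, the new minimizer $\tilde x$ satisfies

$$\|\tilde x-\hat x\|\le\frac{\|\tilde{\boldsymbol A}'(\tilde{\boldsymbol A}\hat x-\tilde y)-\boldsymbol A'(\boldsymbol A\hat x-y)\|}{\lambda_{\min}(\tilde{\boldsymbol A}'\tilde{\boldsymbol A})}. \tag{18}$$

The numerator is at most $M^{O(1)}/N$. We can therefore choose a power of two $N=M^{O(1)}$ for which:

- $\tilde{\boldsymbol A}$ and $\tilde y$ are admissible;
- $\kappa(\tilde{\boldsymbol A})\le500/\mu\le N$;
- the right side of (18) is at most $1/32$ for every input.

Then $\tilde x$ satisfies (4), and its values lie in $[0,8]$.

By C2, each level-$0$ indicator bit is a conjunction of at most $k$ parity conditions on $\xi$. Each entry of $\tilde y$ is a constant plus a fixed weighted sum of at most $M$ such bits, with $O(\log N)$-bit weights. Hence $\xi\mapsto\tilde y$ has a circuit of depth $\operatorname{pl}(S)$ and size $\operatorname{qp}(S)$. This proves Theorem 1. □

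### *D. Nonnegativity Constraints and Total Variation*

*Corollary 2:* Assume H. The lower bound of Corollary 1 also holds for each of the problems

$$\min_{x\ge0}\ \tfrac12\|\boldsymbol Ax-y\|^2\qquad\text{and}\qquad\min_x\ \tfrac12\|\boldsymbol Ax-y\|^2+\|\boldsymbol Cx\|_1,$$

with $\kappa(\boldsymbol A)$ defined as the condition number of $\boldsymbol A'\boldsymbol A$.

*Proof:* For the first problem, take $\boldsymbol A=\boldsymbol H^{1/2}$ and $y=\boldsymbol H^{-1/2}r$, padded with an identity block and zero data to fill a square image. The minimizer is $\hat\zeta$, padded with zeros.

For the second problem, use the background pairs $(1,1)$ and $(6,6)$. Let $s^0$ equal $1$ within pairs and the sign of $\boldsymbol Cx^0$ elsewhere. In (16), replace $\boldsymbol G$ and $\tilde r$ by $\boldsymbol H$ and $r$. By (12), $1-g_i$ is a subgradient of $|\cdot|$ at $\hat\zeta_i$. The calculation of Section VI-B then exhibits the subgradient $\boldsymbol J'(\boldsymbol H\hat\zeta-r-g)=0$ at $x^0+\frac12\boldsymbol J'\hat\zeta$, so this image is the minimizer.

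In both cases the condition number is $O(1/\mu)$. By (13), a pixel value or a pixel difference reveals $\Gamma(\xi)$ with a gap of $3/4$. The bound (18) remains valid in the presence of any fixed convex penalty or constraint. Thus the proof that (R$_\gamma$) implies (D$_\gamma$) applies to both problems, with the test threshold $3/8$. □

## VII. DISCUSSION

With a quadratic penalty, preprocessing removes all dependence of the parallel time on the condition number. Under H, replacing the quadratic by the Huber function, or adding a nonnegativity constraint, restores the full exponent $1/2$ of the classical oracle bounds. For general system matrices, the structure of (1) then offers no improvement in that exponent over the accelerated gradient iteration.

The result has two restrictions besides H. First, the reduction has quasi-polynomial size. It therefore does not exclude algorithms whose number of rounds is a small power of the image size, and it does not establish P-completeness under polynomial-size reductions. Second, the matrix in (16) is not a local blur, so the theorems do not limit algorithms that exploit a small point spread function. Whether either restriction can be removed remains open.
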